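\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Inverse Gramian Submatrices and the Price of Agreement\\ for a Network Consensus Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy needed to steer target nodes of a strongly connected consensus network to a goal ${\bf y}$ is compared with the energy needed for the same-sign goal $|{\bf y}|$. The worst-case ratio of the second to the first, called the price of agreement, is known to equal one for two controllable targets. It is shown that every controllable continuous-time network with at least two unactuated nodes has a set of at most four targets whose price exceeds one at all long horizons. The numbers two and four are best possible, and versions are obtained for discrete-time models with small steps. For discrete-time models whose edge weights and self-weights are bounded below, the long-horizon price for the full state is then shown to be at least exponential in the largest distance from the source set to a node. The constants depend on neither the network size nor the number of sources, and a directed cycle attains the exponential order.
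\end{abstract}

\section{Introduction}

The energy required to control a network from a subset of its nodes has been widely studied, both for the full state \cite{pzb} and for a group of target nodes \cite{kss,ks,rx}. Most results concern the size of this energy. It has been related to the number of inputs \cite{pzb}, to the number of targets \cite{kss}, and to the distance between inputs and targets \cite{ks,rx}. Less is known about which goals are the cheap ones.

A consensus process pulls the nodes' states together, which suggests that goals whose entries agree in sign should be favored. Roy and Xue \cite{rx} examined this intuition. They proved that with two targets, a goal never becomes more expensive when its entries are replaced by their absolute values. For larger target sets, they noted that the same holds if the inverse of the corresponding Gramian submatrix is an M-matrix, and that this may or may not be so. The intuition has some further support. If the state matrix $A$ is symmetric and every node is actuated, the inverse Gramian tends to the graph Laplacian $I-A^2$ as the horizon grows.

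The available results on such sign patterns are matrix-theoretic. Inverse M-matrices have been studied algebraically \cite{willoughby}. The negative entries of the inverse of an irreducible doubly-nonnegative matrix form a connected graph, and every connected graph can occur \cite{fiedler,rxsign}. These results do not involve the network or the placement of its inputs. The closest network-level work is that of Young, Scardovi and Leonard \cite{ysl}. They defined an effective resistance from the Gramian of a fully actuated digraph, and found that it can violate the triangle inequality.

This study asks {\em how much actuation a network needs if agreement is always to be cheapest, and how expensive agreement becomes when actuation is scarce}. There are two main answers.
\begin{enumerate}
\item In a controllable continuous-time network, agreement can be cheapest at arbitrarily long horizons only if at most one node is unactuated, whatever the graph and weights. The conclusion carries over to discrete time with a sufficiently small step, provided that the graph is bidirectional, or the weights are generic, or fewer than half of the nodes are actuated.
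\item In discrete time, suppose that edge weights and self-weights are bounded below, and that some node is at distance $r$ from the sources. Then, at long horizons, replacing a suitable goal by its absolute value multiplies the energy by a factor exponential in $r$. Unlike the distance bounds in \cite{ks,rx}, this compares two goals of identical magnitudes on the same targets.
\end{enumerate}
Examples are given which show that both answers are sharp, and that the assumptions on step size and weights cannot simply be dropped.

Section 2 describes the model. Section 3 defines the price of agreement and relates it to the Gramian. The main results are proved in Section 4, and a small example is worked in Section 5.

\section{Model}

A network with a set ${\cal V}$ of $n\ge 2$ nodes is considered. A set ${\cal S}$ of $m \ge 1$ {\em source nodes} receives inputs, and the other nodes are {\em unactuated}. The dynamics are
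\begin{equation}
{\bf x}[k+1]=A{\bf x}[k]+B{\bf u}[k], \qquad A=I-\epsilon L, \qquad L=I-P.
\end{equation}
Here $P=[p_{ab}]$ is row-stochastic and irreducible, $\epsilon\in(0,1]$ is the {\em step size}, and the columns of $B$ are the indicator vectors ${\bf e}_o$, $o\in{\cal S}$. The matrix $A$ is assumed aperiodic, which is automatic when $\epsilon<1$. Taking $\epsilon=1$ gives every model in \cite{rx}. The positive vector ${\bf w}$ is defined by ${\bf w}^TP={\bf w}^T$ and ${\bf w}^T{\bf 1}=1$. For a set ${\cal T}$ of {\em target nodes}, the matrix $C$ selects the entries of the state in ${\cal T}$.

The graph $\Gamma$ has an edge of weight $p_{ab}$ from $b$ to $a$ whenever $a\neq b$ and $p_{ab}>0$. In this case $b$ is an {\em in-neighbor} of $a$. The graph is {\em bidirectional} if the reverse of each edge is also an edge; the two weights may differ. The {\em distance of a node from the sources} is the length of a shortest directed path from ${\cal S}$ to that node.

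We also use the continuous-time model $\dot{\bf x}=-L{\bf x}+B{\bf u}$, with horizon $t_f$ in place of the discrete horizon $k_f$. Controllability is the same property for this model and for every step size.

\section{Preliminaries: The Price of Agreement and the Gramian}

Let $E(k_f,{\bf y})$ be the least input energy $\sum_k\|{\bf u}[k]\|^2$ that moves the network from rest to $C{\bf x}[k_f]={\bf y}$, with $E=\infty$ for unreachable goals. The Gramian is $W(k_f)=\sum_{k<k_f}(A^kB)(A^kB)^T$, and $W({\cal T},k_f)$ is its principal submatrix on ${\cal T}$. When this submatrix is invertible, $E(k_f,{\bf y})={\bf y}^TW({\cal T},k_f)^{-1}{\bf y}$.

\begin{definition}
The {\em price of agreement} for the targets ${\cal T}$, and its long-horizon value, are
\[
\kappa({\cal T},k_f)=\sup_{\bf y}\frac{E(k_f,|{\bf y}|)}{E(k_f,{\bf y})},\qquad
\kappa({\cal T})=\liminf_{k_f\to\infty}\kappa({\cal T},k_f).
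\]
The supremum is over nonzero reachable goals, and the absolute value is taken entrywise. The same definitions are used in continuous time.
\end{definition}

The price is at least one, since some nonnegative goal is reachable. The first lemma collects elementary facts. Its Item 1 is the finite-dimensional Beurling--Deny criterion \cite{bd}.

\begin{lemma}\label{lem:energy}
The following hold. Items 1 and 2 also hold in continuous time.
\begin{enumerate}
\item If $W({\cal T},k_f)$ is invertible, then $\kappa({\cal T},k_f)=1$ exactly when its inverse has no positive off-diagonal entry, i.e.\ is an M-matrix.
\item The price does not decrease when ${\cal T}$ is enlarged.
\item For any vector ${\bf q}$ and reachable goal ${\bf y}$, $({\bf q}^T{\bf y})^2\le E(k_f,{\bf y})\,{\bf q}^TW({\cal T},k_f){\bf q}$.
\item If the series ${\bf f}=\sum_{k\ge0}A^kB{\bf u}_k$ converges, then for every real $\theta$,
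\[
\limsup_{k_f\to\infty}E\big(k_f,C({\bf f}-\theta{\bf 1})\big)\le\sum_k\|{\bf u}_k\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, sufficiency follows by comparing the two quadratic forms term by term, and necessity by taking ${\bf y}={\bf e}_a-{\bf e}_b$. For Item 2, extend ${\bf y}$ to the larger set using the state produced by an optimal input. This preserves the energy of ${\bf y}$ and cannot lower that of $|{\bf y}|$. Item 3 is the Cauchy--Schwarz inequality.

For Item 4, note that for $k_f\ge n$ the square root of the full-state energy is a norm on the reachable subspace, and is nonincreasing in $k_f$. Hence reachable vectors that tend to zero have vanishing energy. This disposes of the tail of the series. Also, for a source $o$, the vector $(k_fw_o)^{-1}\sum_{k<k_f}A^k{\bf e}_o$ tends to ${\bf 1}$ and has energy at most $1/(k_fw_o^2)$. So ${\bf 1}$ is reachable, with vanishing energy.
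\end{proof}

To describe long horizons, let $h_a$ be the impulse response at node $a$. This is the row vector $h_a[k]={\bf e}_a^TA^kB$, or $h_a(t)={\bf e}_a^Te^{-tL}B$ in continuous time. Each $h_a$ converges exponentially to ${\bf w}^TB$, whose squared norm is denoted $\sigma^2>0$. Let $\langle f,g\rangle$ be the sum or integral of $fg^T$ over all nonnegative times. It is finite when one signal is bounded and the other decays exponentially. Define
\begin{equation}
G^i_{ab}=\langle h_a-h_i,\;h_b-h_i\rangle .
\end{equation}
The next lemma is an inverse form of the Gramian asymptotics in \cite[Theorem 5]{rx}.

\begin{lemma}\label{lem:limit}
Consider a controllable model, in discrete or continuous time, with $|{\cal T}|\ge2$. Let the rows of $D$ be a basis for the zero-sum vectors on ${\cal T}$, and let $M$ be the Gram matrix of the signals $\sum_aD_{la}h_a$.
\begin{enumerate}
\item With $R=D^TM^{-1}D$,
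\begin{equation}\label{eq:expand}
W({\cal T},k_f)^{-1}=R+\frac{\psi\psi^T}{\sigma^2k_f}+O(k_f^{-2}).
\end{equation}
Here $\psi$ is the unique vector with ${\bf 1}^T\psi=1$ for which $\sum_a\psi_ah_a$ is orthogonal to all differences of target responses. For each $i\in{\cal T}$, deleting row and column $i$ from $R$ gives the inverse of $[G^i_{ab}]_{a,b\in{\cal T}\setminus\{i\}}$.
\item If $R$ has a positive off-diagonal entry, then $\kappa({\cal T})>1$. Otherwise, the graph ${\cal G}$ of negative entries of $R$ is connected. In that case $G^i_{ab}\ge0$ for all targets $a,b\ne i$, with equality exactly when $i$ separates $a$ from $b$ in ${\cal G}$.
\item As $\epsilon\to0$, the discrete-time matrix $R/\epsilon$ tends to the continuous-time matrix $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Proof of Item 1:} Controllability makes $M$ positive definite. In the coordinates $(D{\bf y},y_i)$, the last diagonal entry of the Gramian submatrix is $\sigma^2k_f+O(1)$. The other blocks converge exponentially, to $M$ and to the vector ${\bf b}$ with entries $\langle\sum_aD_{la}h_a,h_i\rangle$. Block inversion gives (\ref{eq:expand}) with $\psi={\bf e}_i-D^TM^{-1}{\bf b}$, which is the unique solution of the stated orthogonality conditions. The last claim follows by taking the rows of $D$ to be $({\bf e}_a-{\bf e}_i)^T$.

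{\em Proof of Item 2:} If $R_{ab}>0$, use the goal ${\bf e}_a-{\bf e}_b$. Otherwise $R$ is a graph Laplacian with a one-dimensional kernel, so ${\cal G}$ is connected. Deleting $i$ leaves a direct sum of irreducible nonsingular M-matrices, one for each component of ${\cal G}-i$. Each such matrix has an entrywise positive inverse \cite{bp}.

{\em Proof of Item 3:} The differences $x_a-x_i$, for $a\in{\cal V}\setminus\{i\}$, obey a model in which $L$ is replaced by $\bar L=L^{(i)}+{\bf 1}{\bf p}_i^T$. Here $L^{(i)}$ is $L$ without row and column $i$, and ${\bf p}_i=(p_{ia})_{a\ne i}$. The eigenvalues of $\bar L$ are the nonzero eigenvalues of $L$, which have positive real parts. If $\bar B$ is the input matrix of this model, then $X=\epsilon G^i$ solves
\begin{equation}\label{eq:lyap}
\bar LX+X\bar L^T-\epsilon\bar LX\bar L^T=\bar B\bar B^T .
\end{equation}
At $\epsilon=0$ this linear equation is nonsingular, and its solution is the continuous-time $G^i$. The claim follows by continuity.
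\end{proof}

\section{Main Results}

We first determine how many nodes must be actuated for the price to equal one, and then bound the price from below. The first theorem shows that two unactuated nodes already form an obstruction, which no choice of weights can remove.

\begin{theorem}\label{thm:two}
Fix $P$ and ${\cal S}$. Assume that the model is controllable and that at least two nodes are unactuated.
\begin{enumerate}
\item For any two unactuated nodes, there is a target set ${\cal T}$, made up of these nodes and at most two of their in-neighbors, such that the continuous-time price satisfies $\kappa({\cal T},t_f)>1$ for all sufficiently large $t_f$. For each such $t_f$, the discrete-time price satisfies $\kappa({\cal T},\lceil t_f/\epsilon\rceil)>1$ for all sufficiently small $\epsilon$.
\item In either of the following cases, some set of three targets has $\kappa({\cal T})>1$, both in continuous time and for all sufficiently small $\epsilon$:
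\begin{enumerate}
\item two unactuated nodes are joined by an edge or share an in-neighbor, as must happen if $m<n/2$;
\item the edge weights lie outside the zero set of a certain nonzero polynomial, which depends only on the unweighted graph and on ${\cal S}$.
\end{enumerate}
\item If $\Gamma$ is bidirectional, then $\kappa({\cal V})>1$, both in continuous time and for all sufficiently small $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in continuous time. Let $i$ and $j$ be unactuated. The signal $h_i-h_j$ vanishes at $t=0$ and at $t=\infty$, so it is orthogonal to its own derivative. Substituting $\dot h_i=\sum_{a\neq i}p_{ia}(h_a-h_i)$, and the same formula for $j$, gives
\begin{equation}\label{eq:key}
\sum_{a\ne i}p_{ia}G^i_{aj}+\sum_{b\ne j}p_{jb}G^j_{bi}=0 .
\end{equation}
Also, directly from the definition, every node $a$ satisfies
\begin{equation}\label{eq:sum}
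G^i_{aj}+G^j_{ai}=\langle h_i-h_j,h_i-h_j\rangle>0 .
\end{equation}
Call the pair $i,j$ {\em exceptional} if every term in (\ref{eq:key}) is zero.

Suppose that the pair is not exceptional. Then some term is negative, say $G^i_{aj}<0$ for an in-neighbor $a$ of $i$. Necessarily $a\ne j$. For ${\cal T}=\{i,j,a\}$, Item 1 of Lemma \ref{lem:limit} gives
\begin{equation}\label{eq:three}
R_{aj}=\frac{-G^i_{aj}}{G^i_{aa}G^i_{jj}-(G^i_{aj})^2}>0 .
\end{equation}
If the pair is exceptional, then $i$ and $j$ are not joined by an edge, because $G^i_{jj}$ and $G^j_{ii}$ are positive. By (\ref{eq:sum}), they also have no common in-neighbor.

{\em Proof of Item 1:} By (\ref{eq:three}), only exceptional pairs need to be treated. Since $h_i(0)=0$,
\[
\sum_{a\ne i}p_{ia}\langle h_i,h_a-h_i\rangle=\langle h_i,\dot h_i\rangle=\sigma^2/2>0 .
\]
So $i$ has an in-neighbor $i'$ with $\langle h_i,h_{i'}-h_i\rangle>0$. Choose an in-neighbor $j'$ of $j$ in the same way. The four nodes in ${\cal T}=\{i',i,j,j'\}$ are distinct. If the matrix $R$ for this set has a positive off-diagonal entry, we are done, so assume that it has none.

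By Lemma \ref{lem:limit}, $i$ separates $i'$ from $j$ in ${\cal G}$, and $j$ separates $j'$ from $i$. Thus the edges $i'j$ and $j'i$ are absent. If the edge $i'j'$ were present, the two separations would also exclude $j'j$ and $i'i$, and ${\cal G}$ would be disconnected. Hence ${\cal G}$ is the path $i',i,j,j'$. In particular $R_{i'j'}=0$, and $G^i_{i'j}=G^i_{i'j'}=0$. The orthogonality condition for $\psi$ now reads
\[
0=\Big\langle h_i+\sum_a\psi_a(h_a-h_i),\;h_{i'}-h_i\Big\rangle=\langle h_i,h_{i'}-h_i\rangle+\psi_{i'}G^i_{i'i'} .
\]
Therefore $\psi_{i'}<0$, and likewise $\psi_{j'}<0$. By (\ref{eq:expand}), the $(i',j')$ entry of $W({\cal T},t_f)^{-1}$ is positive for all large $t_f$.

For the discrete-time claim, note that $\epsilon W(\lceil t_f/\epsilon\rceil)$ converges to the continuous-time Gramian as $\epsilon\to0$. A positive entry of the inverse submatrix therefore persists.

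{\em Proof of Item 2:} By (\ref{eq:three}) and Items 2 and 3 of Lemma \ref{lem:limit}, it suffices to find a pair that is not exceptional. The pair in case (a) is one. If case (a) fails, each unactuated node has an in-neighbor which is a source, and these sources are distinct. Hence $n-m\le m$.

For case (b), fix a source $o$ and two unactuated nodes, named so that $i$ is no farther from $o$ than $j$ is. Shortest paths from $o$ then reach both $i$ and some in-neighbor of $j$ without visiting $j$. By (\ref{eq:lyap}), the quantity $N=\sum_{b\neq j}p_{jb}G^j_{bi}$ is a rational function of the edge weights. It is enough to show that $N$ is not identically zero.

Multiply the weights of the edges into $j$ by $\tau$, and let $\tau\to0$. Since $P$ is irreducible, $-L^{(j)}$ is Hurwitz. So (\ref{eq:lyap}), written for the base node $j$, shows that
\[
G^j\;\longrightarrow\;\sum_{l\in{\cal S}}\int_0^\infty \big(e^{-tL^{(j)}}{\bf e}_l\big)\big(e^{-tL^{(j)}}{\bf e}_l\big)^Tdt .
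\]
The matrix $e^{-tL^{(j)}}$ is nonnegative. For $t>0$, its $(a,o)$ entry is positive whenever some path from $o$ to $a$ avoids $j$. Thus $N/\tau$ has a positive limit.

{\em Proof of Item 3:} By Lemma \ref{lem:limit}, it suffices to show that the matrix $R$ for ${\cal T}={\cal V}$ has a positive off-diagonal entry. Suppose not. Then all terms in (\ref{eq:key}) are nonnegative, so the pair $i,j$ is exceptional.

Let ${\cal J}$ be the component of ${\cal G}-i$ that contains $j$, and let ${\cal K}={\cal V}\setminus({\cal J}\cup\{i\})$. Write $G=G^i$, which vanishes between ${\cal K}$ and ${\cal J}$. Every in-neighbor $a$ of $i$ has $G_{aj}=0$, and so lies in ${\cal K}$. By (\ref{eq:sum}), no in-neighbor of $j$ lies in ${\cal K}$.

The signals $\xi_a=h_a-h_i$ satisfy $\dot\xi_a=\sum_l(p_{al}-p_{il})\xi_l-\xi_a$. For $a\in{\cal K}$ and $b\in{\cal J}$, the product $\xi_a\xi_b^T$ vanishes at $t=\infty$. It also vanishes at $t=0$, because distinct rows of $B$ are orthogonal. Integrating its derivative gives
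\begin{equation}\label{eq:cross}
\sum_{l\in{\cal J}}p_{al}G_{lb}=\sum_{l\in{\cal K}}(p_{il}-p_{bl})G_{al}.
\end{equation}
Put $\mu_l=\sum_{a\in{\cal K}}p_{al}$ for $l\in{\cal J}$, and $\gamma_l=\sum_{a\in{\cal K}}G_{al}>0$ for $l\in{\cal K}$. Put $\theta=\sum_{l\in{\cal K}}p_{il}\gamma_l>0$. Summing (\ref{eq:cross}) over $a$ yields
\[
\phi_b:=\sum_{l\in{\cal J}}G_{bl}\mu_l=\theta-\sum_{l\in{\cal K}}p_{bl}\gamma_l\le\theta,\qquad b\in{\cal J}.
\]
The set ${\cal Z}=\{b\in{\cal J}:\phi_b=\theta\}$ thus consists of the nodes of ${\cal J}$ with no in-neighbor in ${\cal K}$. It contains $j$.

Let $b\in{\cal Z}$. Bidirectionality gives $\mu_b=0$. The ${\cal J}$-blocks of $R$ and $G$ are inverse to each other, $R$ has zero row sums, and $R$ vanishes between ${\cal J}$ and ${\cal K}$. Hence
\[
0=\mu_b=\sum_{l\in{\cal J}}R_{bl}\phi_l=|R_{bi}|\,\theta+\sum_{l\in{\cal J}\setminus\{b\}}|R_{bl}|\,(\theta-\phi_l).
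\]
All terms on the right are nonnegative, so every neighbor of $b$ in ${\cal G}$ belongs to ${\cal Z}$. Since ${\cal Z}$ is nonempty and omits $i$, this contradicts the connectedness of ${\cal G}$.
\end{proof}

The three items differ in strength. Item 1 has no exceptions, but the excess price that it provides may vanish as the horizon grows. Items 2 and 3 give an excess that persists. We do not determine the behavior at a fixed small step size and arbitrarily long horizons for the non-generic, non-bidirectional networks in which every unactuated pair is exceptional.

{\em Remark:} The Gramian is the covariance of the state under white-noise inputs. A nondegenerate Gaussian law is multivariate totally positive of order two exactly when its inverse covariance is an M-matrix \cite{kr}. So a controllable continuous-time consensus process with two noise-free nodes lacks this property at all large times. Also, $G^i_{aj}<0$ is a failure of the triangle inequality for the squared distances between responses. Under full actuation these squared distances are, up to a factor of two, the effective resistances of \cite{ysl}. Equation (\ref{eq:key}) shows that partial actuation generically forces such a failure.

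The next theorem shows that the two unactuated nodes, the four targets, and the small step size are all needed.

\begin{theorem}\label{thm:sharp}
There are controllable models with the following properties.
\begin{enumerate}
\item For each $n\ge3$, there is a symmetric model with exactly one unactuated node whose price equals one for all target sets at all sufficiently long horizons. This holds in continuous time and for every step size.
\item There is a continuous-time model with two unactuated nodes whose price equals one for every set of three targets at all sufficiently long horizons.
\item For each $n\ge 2$, there is a discrete-time model with a single source whose price equals one for all target sets at all sufficiently long horizons. Its graph can be taken to be bidirectional.
\end{enumerate}
\end{theorem}

\begin{proof}
For Items 1 and 3, Lemmas \ref{lem:energy} and \ref{lem:limit} show that it suffices to make every off-diagonal entry of $R$ negative when ${\cal T}={\cal V}$.

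{\em Proof of Item 1:} Take the complete graph, with weight $1/n$ between sources and weight $1/(2n)$ between each source and the unactuated node $i$. In (\ref{eq:lyap}) we then have $\bar B=I$ and $\bar L=\mu I-\frac{1}{2n}{\bf 1}{\bf 1}^T$, where $\mu=1-\frac1{2n}$. The eigenvalue of $\bar L$ along ${\bf 1}$ is $1/2<\mu$.

It follows that the source block of $R$ is $\phi(\bar L)$, where $\phi(\lambda)=1-(1-\epsilon\lambda)^2$ in discrete time and $\phi(\lambda)=2\lambda$ in continuous time. In both cases $\phi$ is increasing on $[0,1]$. The entry of $R$ between two sources is $(\phi(1/2)-\phi(\mu))/(n-1)<0$, and the entry between a source and $i$ is $-\phi(1/2)<0$.

{\em Proof of Item 2:} Take the directed four-cycle $\dot x_a=x_{a+1}-x_a$, with indices modulo $4$ and inputs at nodes $2$ and $4$. The signals $f_1=h_2-h_1$, $f_2=h_3-h_1$ and $f_3=h_4-h_3$ satisfy
\[
\dot f_1=f_2-2f_1,\qquad \dot f_2=f_3-f_1,\qquad \dot f_3=-f_2-2f_3 .
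\]
The forcing term in their Lyapunov equation is ${\rm diag}(1,0,1)$, so their Gram matrix is $I/4$. Since $f_1=\dot h_1$, $f_3=\dot h_3$ and $\sigma^2=1/8$, we get $\langle h_1,f_1\rangle=1/16$ and $\langle h_1,f_3\rangle=\langle h_3,f_3\rangle=1/16$. Rotating the cycle by two nodes gives $\langle h_3,f_2\rangle=-\langle h_1,f_2\rangle$, and hence $\langle h_1,f_2\rangle=-1/8$.

Up to this rotation, the only triples are $\{2,1,3\}$ and $\{2,1,4\}$. For each, $R$ is the Laplacian of a path with middle node $1$. The entries of $\psi$ at the two ends are $(-1/4,\,1/2)$ and $(-1/4,\,1/8)$, respectively. Their products are negative, so (\ref{eq:expand}) shows that all off-diagonal entries of the inverse are eventually negative.

{\em Proof of Item 3:} Label the nodes $0,\ldots,n-1$, take $\epsilon=1$, and let node $0$ be the source. Let node $0$ average all $n$ states equally, and let each node $a\ge1$ copy node $a-1$. The controllability matrix is triangular with unit diagonal. For a zero-sum vector ${\bf q}$,
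\[
A^T{\bf q}=(q_1,\ldots,q_{n-1},0)^T+\frac{q_0}{n}{\bf 1},
\qquad\mbox{so}\qquad
\|{\bf q}\|^2-\|A^T{\bf q}\|^2=\frac{n+1}{n}\,q_0^2 .
\]
Telescoping gives $\sum_k({\bf q}^TA^k{\bf e}_0)^2=\frac{n}{n+1}\|{\bf q}\|^2$. Hence $M=\frac n{n+1}DD^T$ and $R=\frac{n+1}{n}(I-\frac1n{\bf 1}{\bf 1}^T)$. Controllability and the strict signs survive a small perturbation of $A$ to an entrywise positive stochastic matrix.
\end{proof}

Next, we study the size of the price. The following theorem concerns the discrete-time model, and needs neither a small step size nor controllability. Fix a node $v$ at distance $r$ from the sources. Let ${\cal N}_d$ be the set of nodes from which $v$ can be reached by a path of length at most $d$.

\begin{theorem}\label{thm:exp}
Let $0<\alpha\le1$ and $\delta=\alpha^2(1-\epsilon)$.
\begin{enumerate}
\item Suppose that $\epsilon<1$, that $3\le d\le\delta r/2$, and that all edges within ${\cal N}_d$ have weight at least $\alpha$. Then
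\[
\kappa({\cal N}_d)\ge\frac{\delta^3}{15}\Big(\frac{\delta r}{2d}\Big)^{d-3}.
\]
\item If $\epsilon<1$ and all edges have weight at least $\alpha$, then $\kappa({\cal V})\ge\frac{\delta^3}{820}\,e^{\delta r/6}$.
\item For any $\epsilon\in(0,1]$, if $\Gamma$ is bidirectional and all nonzero entries of $A$ are at least $\alpha$, then $\kappa({\cal V})\ge\frac{\alpha^{15}}{820}\,e^{\alpha^5\lfloor r/2\rfloor/6}$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Proof of Item 1:} Put $\beta=1-\epsilon$ and ${\bf q}^T={\bf e}_v^T(P-I)^d$. We show that the projection ${\bf q}^T{\bf x}$ is hard to move. We then build a cheap goal whose absolute value has a large projection.

The vector ${\bf q}$ has zero sum and is supported on ${\cal N}_d$. On the outer layer of this set,
\begin{equation}\label{eq:outer}
q_b=[P^d]_{vb}\ge\alpha^d,\qquad b\in{\cal N}_d\setminus{\cal N}_{d-1}.
\end{equation}
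For complex $s$ with $|1+s|>1$, define
\[
\Psi(s)=\big((1+s)I-P\big)^{-1}B,\qquad g(s)={\bf e}_v^T\Psi(s)=\sum_{k\ge r}(1+s)^{-k-1}{\bf e}_v^TP^kB .
\]
We have $(P-I)\Psi(s)=s\Psi(s)-B$, and ${\bf e}_v^TP^kB=0$ for $k<r$. Since $d\le r$, it follows that
\begin{equation}\label{eq:qpsi}
{\bf q}^T\Psi(s)=s^dg(s).
\end{equation}

{\em Choice of a time scale.} For $\nu>0$, let $H(\nu)=\|g(\sqrt{1+\nu}-1)\|^2$ and $\Phi(\nu)=\nu^d(1+\nu)H(\nu)$. The series for $g$ has bounded nonnegative coefficients. Therefore $H(\nu)=O(\nu^{-2})$ as $\nu\to0$, and $(1+\nu)^{r+1}H(\nu)$ is positive and nonincreasing.

Because $3\le d<r$, the function $\Phi$ tends to zero at both ends of $(0,\infty)$. Let $\nu_*$ be a maximizer, and put $H_*=H(\nu_*)$. The factor $\nu^d(1+\nu)^{-r}$ is strictly decreasing beyond $d/(r-d)$, so
\begin{equation}\label{eq:nu}
\nu_*\le\frac{d}{r-d}\le\frac{2d}{r}\le\delta<1 .
\end{equation}

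{\em The projection is hard to move.} Write $z=1+\epsilon s$, so that $(zI-A)^{-1}B=\Psi(s)/\epsilon$. Let $z=e^{{\rm i}\omega}\neq1$. Then $2\,{\rm Re}\,s=-\epsilon|s|^2$, and hence $|1+s|^2=1+\nu$ with $\nu=\beta|s|^2$. Nonnegativity of the coefficients of $g$ gives $\|g(s)\|^2\le H(\nu)$. Using $\epsilon(1+s)=z-\beta$, we obtain
\[
\frac{|s|^{2d}\|g(s)\|^2}{\epsilon^2}\le\frac{\Phi(\nu_*)}{\beta^d\epsilon^2(1+\nu)}=\frac{\Phi(\nu_*)}{\beta^d|z-\beta|^2}.
\]
The mean of $|z-\beta|^{-2}$ over the unit circle is $1/(1-\beta^2)\le1/\epsilon$. The sequence ${\bf q}^TA^kB$ decays exponentially, so (\ref{eq:qpsi}) and Parseval's identity give
\begin{equation}\label{eq:hard}
\sum_{k\ge0}\|{\bf q}^TA^kB\|^2\le\frac{\nu_*^d(1+\nu_*)H_*}{\epsilon\beta^d}.
\end{equation}

{\em A cheap goal.} Let $\lambda=\sqrt{1+\nu_*}-1$, and define
\[
{\bf f}=\Psi(\lambda)g(\lambda)^T=\sum_{k\ge0}A^kB\,\frac{\epsilon\, g(\lambda)^T}{(1+\epsilon\lambda)^{k+1}} .
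\]
Let $\theta$ be the largest entry of ${\bf f}$ on ${\cal N}_{d-1}$. Then $\theta\ge f_v=H_*>0$. The goal ${\bf y}$ is taken to be the restriction of ${\bf f}-\theta{\bf 1}$ to ${\cal N}_d$. By Item 4 of Lemma \ref{lem:energy},
\begin{equation}\label{eq:cheap}
\limsup_{k_f\to\infty}E(k_f,{\bf y})\le\frac{\epsilon^2H_*}{(1+\epsilon\lambda)^2-1}\le\frac{\epsilon H_*}{2\lambda}.
\end{equation}

{\em Its absolute value has a large projection.} Choose $a\in{\cal N}_{d-1}$ with $f_a=\theta$. This node is unactuated, so $[P{\bf f}]_a=(1+\lambda)\theta$. Some in-neighbor $b$ of $a$ therefore has $y_b\ge\lambda\theta\ge\lambda H_*$.

The positive part ${\bf y}_+$ vanishes on ${\cal N}_{d-1}$, so it is supported on the outer layer. Regarding ${\bf q}$ as a vector on ${\cal N}_d$, we get ${\bf q}^T{\bf y}_+\ge\alpha^d\lambda H_*$ from (\ref{eq:outer}), and ${\bf q}^T{\bf y}=\lambda^dH_*$ from (\ref{eq:qpsi}). By (\ref{eq:nu}), $\lambda\le\nu_*\le\alpha^2$, so $\lambda^{d-1}\le\alpha^d$. Since $|{\bf y}|=2{\bf y}_+-{\bf y}$,
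\begin{equation}\label{eq:fold}
{\bf q}^T|{\bf y}|\ge2\alpha^d\lambda H_*-\lambda^dH_*\ge\alpha^d\lambda H_* .
\end{equation}

Item 3 of Lemma \ref{lem:energy}, with (\ref{eq:hard}) and (\ref{eq:fold}), bounds $E(k_f,|{\bf y}|)$ from below at every horizon. On dividing by (\ref{eq:cheap}), both $H_*$ and $\epsilon$ cancel, and we find
\[
\kappa({\cal N}_d)\ge\frac{2\lambda^3\delta^d}{(1+\nu_*)\,\nu_*^d}.
\]
Since $\nu_*\le1$, we have $\lambda\ge(\sqrt2-1)\nu_*$. Also $(\sqrt2-1)^3>1/15$. The right side is thus at least $\frac{\delta^3}{15}(\delta/\nu_*)^{d-3}$, and (\ref{eq:nu}) completes the proof.

{\em Proof of Item 2:} Let $d=\lfloor\delta r/(2e)\rfloor$. If $d<3$, the claimed bound is less than one. Otherwise, Item 1 and the monotonicity in Lemma \ref{lem:energy} give $\kappa({\cal V})\ge\frac{\delta^3}{15}e^{\delta r/(2e)-4}$. Finally, $15e^4<820$ and $2e<6$.

{\em Proof of Item 3:} Group the time steps in pairs, which gives the state matrix $A^2$ and the input matrix $[B\ \ AB]$. This changes neither the sum in (\ref{eq:hard}) nor the energy of a series in Item 4 of Lemma \ref{lem:energy}. The estimates above used only that the input matrix is nonnegative, if the nodes with nonzero rows are regarded as sources. For the grouped model, $v$ is at distance $\lfloor r/2\rfloor$ from these nodes.

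Since $A$ is irreducible and aperiodic, some row has two nonzero entries, so $\alpha\le1/2$. Bidirectionality gives $[A^2]_{aa}=\sum_bA_{ab}A_{ba}\ge\alpha$. Hence $A^2=\alpha I+(1-\alpha)P'$, where $P'$ is stochastic and irreducible, with edge weights at least $\alpha^2$. The arguments for Items 1 and 2 now apply with $\delta=\alpha^5$.
\end{proof}

Item 3 covers equal-weight averaging on an undirected graph of bounded degree, as in the example of \cite{rx}. It also gives a counterpart of Theorem \ref{thm:two} that does not need a small step.

\begin{corollary}
Under the assumptions of Item 3 of Theorem \ref{thm:exp}, suppose that $\kappa({\cal V})\le\kappa_0<\infty$. Then $m\ge cn$, where $c>0$ depends only on $\alpha$ and $\kappa_0$.
\end{corollary}

\begin{proof}
Every node is within a distance $r_0(\alpha,\kappa_0)$ of the sources. Each node has at most $1/\alpha$ neighbors, so $n\le m\sum_{k\le r_0}\alpha^{-k}$.
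\end{proof}

The last theorem shows that the growth rates in Theorem \ref{thm:exp} are essentially the best possible, and that a lower bound on the weights is needed.

\begin{theorem}\label{thm:cycle}
Consider the directed cycle $0\to1\to\cdots\to r\to0$, with the single source $0$, step size $\epsilon=1/2$, and $v=r$.
\begin{enumerate}
\item If all weights equal one, then $\kappa({\cal N}_d)\le c_0^{\,d}\,(r/d)^{d+1/2}$ for $1\le d\le r$, where $c_0$ is an absolute constant. In particular, $\kappa({\cal V})\le c_0^{\,r}$.
\item For each $r$, positive weights can be chosen so that $\kappa({\cal V})$ is arbitrarily close to one.
\end{enumerate}
\end{theorem}

\begin{proof}
The model is controllable, since its controllability matrix is triangular with nonzero diagonal. In Lemma \ref{lem:limit}, let the rows of $D$ be positive multiples of the differences between consecutive targets. Then $\|D|{\bf y}|\|\le\|D{\bf y}\|$. Goals of one sign have energy ratio one. For goals of mixed sign, $\|{\bf y}\|$ is at most a fixed multiple of $\|D{\bf y}\|$, so the corrections to $R$ in (\ref{eq:expand}) are uniformly negligible. Therefore
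\begin{equation}\label{eq:cond}
\kappa({\cal N}_d)\le\lambda_{max}(M)/\lambda_{min}(M).
\end{equation}

{\em Proof of Item 1:} Use the unscaled differences. For a real unit vector ${\bf a}=(a_0,\ldots,a_{d-1})^T$, let $\varphi(\zeta)=\sum_la_l\zeta^l$ and $\rho_k={\bf e}_r^T\varphi(P)A^k$. Then ${\bf a}^TM{\bf a}=\sum_k(\rho_k(P-I){\bf e}_0)^2$. Since $P$ is a permutation matrix, the parallelogram law gives $\|\rho_k(P-I)\|^2=4\|\rho_k\|^2-4\|\rho_{k+1}\|^2$. Summing shows that $\lambda_{max}(M)\le4$.

For the smallest eigenvalue, put $\zeta=1+s=2e^{{\rm i}\omega}-1$. On this cycle $g(s)=1/(\zeta^{r+1}-1)$. The argument for (\ref{eq:qpsi}) and Parseval's identity give
\[
{\bf a}^TM{\bf a}=\frac{1}{2\pi}\int_{-\pi}^{\pi}\frac{4\,|\zeta-1|^2\,|\varphi(\zeta)|^2}{|\zeta^{r+1}-1|^2}\,d\omega .
\]
Let $\eta=\sqrt{d/r}\le 1$. For $\omega\in[\eta,2\eta]$, we have $\eta\le|\zeta-1|\le4\eta$ and $1\le|\zeta|^2\le1+8\eta^2$. Hence $|\zeta^{r+1}-1|^2\le4e^{16d}$, and the integrand is at least $\eta^2e^{-16d}|\varphi(\zeta)|^2$.

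For $\omega\in[\eta,\eta+\eta/d]$, let $\zeta_l$ be the point corresponding to $\omega+l\eta/d$, for $0\le l<d$. These points satisfy $|\zeta_l|\le3$ and $|\zeta_l-\zeta_{l'}|\ge|l-l'|\eta/d$. Lagrange interpolation gives
\[
1\le\|{\bf a}\|_1\le\sum_{l}\frac{(4d/\eta)^{d-1}}{l!\,(d-1-l)!}\,|\varphi(\zeta_l)|\le e^d(8/\eta)^{d-1}\max_l|\varphi(\zeta_l)| .
\]
Squaring and integrating over $\omega$ shows that $\int_\eta^{2\eta}|\varphi(\zeta)|^2d\omega\ge(\eta/d)\,e^{-2d}(\eta/8)^{2d-2}$. So $\lambda_{min}(M)\ge4c_0^{-d}\eta^{2d+1}$ for an absolute constant $c_0$, and (\ref{eq:cond}) gives the claim.

{\em Proof of Item 2:} Give weight $\tau^a$ to the edge into node $a$, for $1\le a\le r$, where $\tau\le1/3$. Let the weight of the edge into node $0$ tend to zero. The model for the differences remains stable in this limit, so $M$ converges.

In the limit, $h_0\equiv1$ and $h_a[k]=\Pr(Z_1+\cdots+Z_a\le k)$, where the $Z_a$ are independent geometric variables with means $\mu_a=2\tau^{-a}$. The signal $f_a=h_{a-1}-h_a$ takes values in $[0,1]$ and has sum $\mu_a$. For $\mu_a\le k\le2\mu_a$,
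\[
f_a[k]\ge\Pr(Z_1+\cdots+Z_{a-1}\le\mu_a)\,\Pr(Z_a>2\mu_a)\ge\frac12\cdot\frac1{16},
\]
where Markov's inequality bounds the first factor. Thus $\langle f_a,f_a\rangle$ is at least a constant multiple of $\mu_a$, while $0\le\langle f_a,f_b\rangle\le\mu_a$ for $a<b$. Scale the rows of $D$ so that $M$ has unit diagonal. Its off-diagonal entries are then $O(\sqrt\tau)$, and the right side of (\ref{eq:cond}) tends to one as $\tau\to0$.
\end{proof}

For $\epsilon=1/2$ and a fixed weight bound $\alpha$, Theorems \ref{thm:exp} and \ref{thm:cycle} together determine the smallest possible price near a distant node. Over all networks and source sets, the infimum of $\log\kappa({\cal N}_d)$ is $d\log(r/d)+O(d+\log r)$ in the range $3\le d\le\delta r/2$. The implied constant depends only on $\alpha$.

\section{Example}

The effect of two unactuated nodes is visible on a three-node path with the source at node $1$ and
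\[
A=\frac13\begin{bmatrix}2&1&0\\1&1&1\\0&1&2\end{bmatrix}.
\]
All three nodes are targets. The pair $(h_1-h_2,\,h_2-h_3)$ equals $(1,0)$ at time $0$, and $\frac13(\frac23)^{k-1}(1,1)$ at each time $k\ge1$. Hence $M=\frac15\left[\begin{smallmatrix}6&1\\1&1\end{smallmatrix}\right]$, and Lemma \ref{lem:limit} gives
\[
\lim_{k_f\to\infty}E(k_f,{\bf y})=(y_1-2y_2+y_3)^2+5(y_2-y_3)^2 .
\]
The mixed-sign goal $(2,0,-1)$ costs $6$, while the same-sign goal $(2,0,1)$ costs $14$. The second term is a first difference, which taking absolute values never increases. The first term is a second difference, and taking absolute values increases it by creating a corner at node $2$. The proof of Theorem \ref{thm:exp} exploits the same effect with differences of high order.

\end{document}
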